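# Classification Instability at Almost Every Distribution and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification instability (CIS) of a procedure is the probability that two independent training samples lead to different predictions for the same object. The stabilized nearest neighbor (SNN) classifier of Sun, Qiao and Cheng was designed to give the best trade-off between regret and CIS among weighted nearest neighbor rules. We determine how far an arbitrary procedure can improve this trade-off at a fixed distribution, for twice continuously differentiable densities in dimension $d\ge2$. The answer changes abruptly at regret $n^{-4/(2d+3)}$. For smaller regret, no procedure improves the rates of SNN by more than logarithmic factors. This holds at almost every distribution, in the sense of prevalence, and at every large sample size. For polynomially larger regret, there is a non-randomized procedure which, at almost every distribution, returns one and the same classifier with probability $1-\exp(-n^{\epsilon})$. The best exponent of CIS thus jumps from $(d+3)/(4d+6)$ to infinity. The jump disappears if the rates are required at every distribution.

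## 1 Introduction

Two groups that train the same classification method on independent samples from one population hope to make the same predictions. Sun, Qiao and Cheng (2016), henceforth SQC, introduced CIS to measure how often they do not. SQC expanded the CIS of weighted nearest neighbor classifiers at a fixed distribution, and obtained SNN by optimizing the weights. With $k$ neighbors, SNN has regret $O(k^{-1}+(k/n)^{4/d})$ and CIS $O(k^{-1/2})$. Accepting a regret of $n^{-a}$ therefore buys a CIS of $n^{-1/2+ad/8}$. This article asks whether a procedure of any other form can buy more.

### 1.1 Stability at a Fixed Distribution

The available lower bounds concern the worst distribution in a class, or an average over a prior. Theorem 4 of SQC is a worst-case statement for plug-in rules built on a rate-optimal regression estimator. Its rate has served as the benchmark for distributed nearest neighbor rules (Qiao et al., 2019; Ryu and Kim, 2022). Worst-case trade-offs for arbitrary procedures are known for bias and variance (Derumigny and Schmidt-Hieber, 2023), for algorithmic stability (Chakraborty et al., 2026), and for approximately replicable learning (Hopkins et al., 2025).

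A related literature asks for identical outputs from two runs that share a random seed (Impagliazzo et al., 2022). For mean estimation, this multiplies the sample size by about the dimension (Bun et al., 2023; Hopkins et al., 2024; Feldman et al., 2026). Without a shared seed it is in general impossible to achieve for all distributions (Chase et al., 2023).

These results leave open what happens at the population one actually faces. For example, a coarsely rounded sample mean is very unstable when the true mean is near a rounding threshold, and almost constant otherwise. Its worst-case and average instability are both driven by a small set of parameters. In estimation theory, such gaps are the subject of superefficiency (Le Cam, 1953; Brown et al., 1997), and Fraysse (2013) used prevalence to study typical rates of risk. We know of no corresponding result for instability.

### 1.2 Overview

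Let
$$a_0=\frac4{d+4},\qquad a_c=\frac4{2d+3}.$$
The first is the usual optimal exponent of regret. For $d\ge2$, we show that the best CIS compatible with regret $O(n^{-a})$ is as follows, with the polynomial rates sharp in the exponent.

| Regret exponent | At every distribution | At almost every distribution |
|---|---|---|
| $a_c<a\le a_0$ | $n^{-1/2+ad/8}$ | $n^{-1/2+ad/8}$ |
| $0<a<a_c$ | $n^{-1/2+ad/8}$ | at most $\exp(-n^\epsilon)$ |

Thus the rates of SNN are unimprovable at almost every distribution until $k$ reaches $n^{(d+3)/(2d+3)}$. Beyond that point, the same accuracy is compatible with exact reproducibility.

The main result is the lower bound in the upper right entry. The location of $a_c$ agrees with the known cost of replicable mean estimation, applied to the coefficients of the decision boundary. That cost suggests that identical outputs are out of reach when $a>a_c$. We prove that not even a small polynomial gain in CIS is possible there, outside a negligible set of distributions. The key step shows that an estimator can be both accurate and unusually stable only on an exponentially small set of parameters.

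Section 2 defines the setting. Section 3 reviews SNN and constructs the new classifier. Section 4 states the main theorems, and Section 5 compares the attainable rates. Section 6 concludes. All proofs are in the appendices.

## 2 Instability at Almost Every Distribution

Let $\mathcal R$ be the closed unit ball of $\mathbb R^d$, and let $(X,Y)\in\mathcal R\times\{1,2\}$. The marginal distribution $\bar P$ of $X$ has a strictly positive density $\bar f\in C^2(\mathcal R)$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$. The Bayes rule $\phi^{\rm Bayes}$ predicts class 1 where $\eta\ge1/2$.

Let $\mathcal E$ be the set of $\eta\in C^2(\mathcal R)$ such that:

- $0<\eta<1$ on $\mathcal R$;
- $\mathcal S=\{\eta=1/2\}$ is nonempty and lies in the interior of $\mathcal R$;
- the gradient $\dot\eta$ does not vanish on $\mathcal S$.

This is an open subset of the separable Banach space $C^2(\mathcal R)$. All these distributions satisfy Assumptions (A1)–(A4) of SQC.

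A procedure $\Psi$ is a sequence of measurable rules that turn $n$ i.i.d. observations into a classifier $\widehat\phi_n$. It may use internal randomness. With $\bar f$ fixed, put
$$\mathrm{Regret}_n(\eta)=\mathbb E\int|2\eta-1|\,\mathbf 1\{\widehat\phi_n\ne\phi^{\rm Bayes}\}\,d\bar P.$$

**Definition 1.** (Classification Instability; SQC) For two independent runs $\widehat\phi_{n1},\widehat\phi_{n2}$ of $\Psi$,
$$\mathrm{CIS}_n(\eta)=\mathbb E\,\bar P(\widehat\phi_{n1}\ne\widehat\phi_{n2}).$$

For fixed $n$, both quantities are continuous in $\eta$. We use the standard translation-invariant extension of "Lebesgue almost every" to infinite dimensions.

**Definition 2.** (Prevalence; Christensen, 1972; Hunt et al., 1992) A Borel set $B\subset C^2(\mathcal R)$ is *shy* if there is a random element $\xi$ of $C^2(\mathcal R)$ such that $\mathbb P(\eta_*+\xi\in B)=0$ for every $\eta_*\in C^2(\mathcal R)$. Subsets of such sets are also called shy. A property holds for *almost every* $\eta\in\mathcal E$ if it fails only on a shy subset of $\mathcal E$.

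Countable unions of shy sets are shy, and no nonempty open set is shy. In a finite-dimensional space, the shy sets are exactly the Lebesgue null sets.

## 3 Self-Seeded Classifier

### 3.1 Review of SNN

Order the sample by distance to $x$. A weighted nearest neighbor classifier predicts class 1 when $S_n(x)=\sum_iw_i\mathbf 1\{Y_{(i)}=1\}\ge1/2$. SNN uses
$$w_i=\frac1k\Big[1+\frac d2-\frac{d}{2k^{2/d}}\big\{i^{1+2/d}-(i-1)^{1+2/d}\big\}\Big],\qquad i\le k,$$
and $w_i=0$ for $i>k$. Its tuning parameter determines $k$.

**Proposition 1.** (Rates of SNN) *If $k\to\infty$ and $k/n\to0$, then for every $\bar f$ and every $\eta\in\mathcal E$, SNN satisfies*
$$\mathrm{Regret}_n(\eta)=O\{k^{-1}+(k/n)^{4/d}\},\qquad \mathrm{CIS}_n(\eta)=O(k^{-1/2}).$$

These rates are due to Samworth (2012) and SQC. We include a proof because we need $k\gg n^{4/(d+4)}$, where the remainder obtained in the proof of SQC's expansion need not be negligible.

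### 3.2 Correlated Rounding

Let $\mathcal G$ be a finite set, $\Lambda$ a positive integer, and $\mathcal Y=\{-\Lambda,\dots,\Lambda\}^{\mathcal G}$. Each $v\in[-\Lambda,\Lambda]^{\mathcal G}$ defines a probability mass function on $\mathcal Y$,
$$q_v(y)=\prod_{z\in\mathcal G}\cos^2\Big\{\frac\pi2(v_z-y_z)\Big\}\mathbf 1\{|v_z-y_z|<1\}.$$
A *seed* is a vector $\omega\in(0,\infty)^{\mathcal Y}$. Let $\mathrm{rd}_\omega(v)$ be the minimizer of $\omega_y/q_v(y)$ over $y$, with ties broken in a fixed order.

**Lemma 1.** *For every seed, $\|\mathrm{rd}_\omega(v)-v\|_\infty<1$. If the coordinates of $\omega$ are independent standard exponential variables, then*
$$\mathbb P\{\mathrm{rd}_\omega(v)\ne\mathrm{rd}_\omega(v')\}\le\pi\|v-v'\|_2.$$

This is a discrete form of the rounding scheme of Kindler et al. (2008), based on correlated sampling (Kleinberg and Tardos, 2002).

### 3.3 Self-Seeded Classifier

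Fix nonzero smooth functions $\chi_1,\dots,\chi_{2d}:\mathcal R\to[0,1]$ with disjoint supports. For each power of two $N\ge4$, put
$$h=\{(\log N)^6/N\}^{1/(2d+3)},\qquad\Lambda=\lceil(\log N)/h\rceil.$$
Let $\mathcal G$ consist of the corners of those cells of the grid $h\mathbb Z^d$ that meet $\mathcal R$. A *table* assigns a seed $\omega(N,J)$ to every such $N$ and every $J\in\mathbb Z^{2d}$. The table is a fixed part of the procedure. The tuning parameter is a positive integer $M=M_n$ with $M/n\to0$. Let $Z_i=1$ if $Y_i=1$, and $Z_i=-1$ otherwise.

*Algorithm 1:*

*Step 1.* Let $N$ be the largest power of two with $NM\le n$. Form $M$ disjoint blocks of $N$ observations, and apply Steps 2–4 to each block. (If $n<4M$, return a constant classifier.)

*Step 2.* For $z\in\mathcal G$, compute
$$\widehat g(z)=\frac1{N(4h)^d}\sum_iZ_i\mathbf 1\{\|X_i-z\|_\infty\le2h\}.$$
Let $v_z$ be the point of $[-\Lambda,\Lambda]$ nearest to $\widehat g(z)/h^2$.

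*Step 3.* Compute $\widehat\mu_r=N^{-1}\sum_iZ_i\chi_r(X_i)$ and the key $J=(\lfloor N^{1/3}\widehat\mu_r\rfloor)_{r\le2d}$.

*Step 4.* Put $y=\mathrm{rd}_{\omega(N,J)}(v)$. The block votes for class 1 at $x$ if the multilinear interpolant of $y$ is nonnegative at $x$.

*Step 5.* Predict by majority vote, with ties assigned to class 1.

The truncation in Step 2 makes $v_z$ nonrandom, with high probability, except near the decision boundary. Step 3 lets the population select the seed, so that a small change in the population selects an unrelated one. Taking the seed from the input is an idea from derandomization (Goldreich and Wigderson, 2002). We find a good table by a union bound, in the manner of Newman (1991); Zhang (2026) uses such an argument to shorten a shared seed.

## 4 Theoretical Properties

### 4.1 A Lower Bound at Almost Every Distribution

The procedure in the next theorem may depend on $\bar f$. It is not assumed to be accurate uniformly over any class.

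**Theorem 1.** (Lower Bound) *Let $d\ge2$, and fix $\bar f$ and any procedure. For almost every $\eta\in\mathcal E$, the following holds for all sufficiently large $n$. For every $k$ with*
$$n^{4/(d+4)}\le k\le n^{(d+3)/(2d+3)},$$
*we have*
$$\mathrm{Regret}_n(\eta)>\frac{(k/n)^{4/d}}{(\log n)^7}\qquad\text{or}\qquad\mathrm{CIS}_n(\eta)>\frac{k^{-1/2}}{\log n}.$$

Apart from the logarithms, these are the two rates of SNN with $k$ neighbors. The theorem also applies to an algorithm with shared randomness, once its seed is fixed.

**Remark 1.** Take $k=n^{4/(d+4)}(\log n)^{2d}$. At almost every $\eta$ where a procedure has regret $O(n^{-4/(d+4)})$, its CIS eventually exceeds $n^{-2/(d+4)}(\log n)^{-d-1}$. Up to the logarithm, this is the rate in Theorem 4 of SQC for margin exponent 1 and smoothness 2. Here it holds for all procedures and at individual distributions.

### 4.2 Exact Reproducibility

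The upper limit on $k$ in Theorem 1 is sharp up to logarithmic factors.

**Theorem 2.** (Upper Bound) *Let $d\ge1$. There is a table for which Algorithm 1 has the following properties, for every $\bar f$ and every sequence $M=o(n)$.*

*(i) For every $\eta\in\mathcal E$,*
$$\mathrm{Regret}_n(\eta)=O\big[\{M(\log n)^6/n\}^{4/(2d+3)}\big].$$

*(ii) For almost every $\eta\in\mathcal E$, there are nonrandom classifiers $\phi_n$ such that, for all large $n$,*
$$\mathbb P\{\widehat\phi_n(x)=\phi_n(x)\text{ for all }x\in\mathcal R\}\ge1-e^{-M/8}.$$
*In particular, $\mathrm{CIS}_n(\eta)\le2e^{-M/8}$.*

With $M=\lceil(\log n)^2\rceil$, the regret is $n^{-a_c}$ up to logarithms and the CIS is smaller than every power of $n$. When $d=1$ we have $a_c=a_0$, so this costs only a logarithmic factor in regret.

The exceptional set in (ii) is Lebesgue null in every translate of the span of $\chi_1,\dots,\chi_{2d}$. It cannot be removed. Say that a procedure *attains $(a,b)$ at $\eta$* if $\mathrm{Regret}_n(\eta)=O(n^{-a})$ and $\mathrm{CIS}_n(\eta)=O(n^{-b})$, with constants that may depend on $\eta$.

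**Theorem 3.** (Necessity of Exceptions) *Let $d\ge1$ and $a,b>0$ with $b>1/2-ad/8$. For every $\bar f$ and every procedure, the set of $\eta\in\mathcal E$ at which $(a,b)$ is attained is meager, that is, a countable union of nowhere dense sets.*

By Baire's theorem, such a set contains no ball.

## 5 Asymptotic Comparisons

The preceding results describe the attainable exponents. Put $b^*(a)=1/2-ad/8$.

**Corollary 1.** *Let $d\ge2$, fix $\bar f$, and let $a,b>0$.*

*(i) If $a\le a_0$ and $b\le b^*(a)$, SNN attains $(a,b)$ at every $\eta\in\mathcal E$.*

*(ii) If $a>a_0$, or if $a>a_c$ and $b>b^*(a)$, any procedure attains $(a,b)$ only on a set that is both shy and meager.*

*(iii) If $a<a_c$ and $b>b^*(a)$, Algorithm 1 attains $(a,b)$ at almost every $\eta\in\mathcal E$, but any procedure attains it only on a meager set.*

For example, let $d=2$. As the regret is relaxed from $n^{-2/3}$ towards $n^{-4/7}$, the best CIS at almost every distribution improves only from $n^{-1/3}$ towards $n^{-5/14}$. Any polynomial relaxation beyond $n^{-4/7}$ allows a CIS of $\exp(-n^\epsilon)$.

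The following count explains the transition. At resolution $h$, the decision boundary has $D\asymp h^{1-d}$ free coefficients. Each is observed with noise $s\asymp(nh^d)^{-1/2}$, and regret $h^4$ permits an error of $h^2$ in each. Lemma 1 can absorb the whole noise vector when $s\sqrt D\ll h^2$, that is, when $nh^{2d+3}\gg1$. In the range $s\ll h^2\ll s\sqrt D$, each single coefficient can still be rounded stably. One might therefore expect some gain at most distributions. Theorem 1 shows that there is no polynomial gain.

## 6 Conclusion

SNN was derived within a narrow family of classifiers. Its rates are nevertheless optimal among all procedures, at almost every distribution, for all $k$ from $n^{4/(d+4)}$ to $n^{(d+3)/(2d+3)}$. For polynomially larger $k$, its instability can be almost entirely removed with no loss in the rate of regret.

Our results locate the transition up to logarithmic factors, and we have not optimized their powers. Algorithm 1 is an existence result: its seeds are exponentially long, and its table is obtained by the probabilistic method. We do not know whether a polynomial-time procedure has the same guarantee.

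## Appendices

### A.I Conventions

We write $|A|$ for the Lebesgue measure of $A$. The positive constants $c,C$ may change between occurrences, and never depend on $n$, $N$, $k$ or $h$.

Given $\eta\in\mathcal E$, cover $\mathcal S$ by finitely many open boxes whose closures lie in the interior of $\mathcal R$, such that on each box some partial derivative of $\eta$ is bounded away from zero. Let $V$ be their union. Off $V$ we have $|\eta-1/2|\ge c$. Fubini's theorem gives
$$|\{x:|\eta(x)-1/2|\le t\}|\le Ct,\qquad t>0.\tag{A.1}$$
The same boxes and constants work on a neighborhood of $\eta$.

By (A.1), $\mathbb E\bar P(\widehat\phi_n\ne\phi^{\rm Bayes})\le Ct+\mathrm{Regret}_n(\eta)/(2t)$ for all $t>0$. Hence every procedure satisfies
$$\mathrm{CIS}_n(\eta)\le C\,\mathrm{Regret}_n(\eta)^{1/2}.\tag{A.2}$$

### A.II Proof of Proposition 1

The weights are nonnegative and nonincreasing, they sum to one, and $w_1\le C/k$. Deleting an observation changes $S_n(x)$ by at most $w_1$, by summation by parts. Replacing one therefore changes it by at most $2w_1$.

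For $x\in V$ and small $r$, the probability of class 1 given $\|X-x\|=r$ is
$$A(x,r)=\int_{\|u\|=1}(\eta\bar f)(x+ru)\,du\Big/\int_{\|u\|=1}\bar f(x+ru)\,du.$$
This function is $C^2$, is even in $r$, and satisfies $A(x,0)=\eta(x)$.

*Regret.* Let $\varrho$ be the distance from $x$ to its $(k+1)$th neighbor. By a Chernoff bound, $\varrho\le C(k/n)^{1/d}$ except with probability $e^{-ck}$. Given $\varrho$, the $k$ nearest observations form an i.i.d. sample. The bounded differences inequality gives
$$\mathbb P\{|S_n(x)-\mathbb E(S_n(x)\mid\varrho)|>t\mid\varrho\}\le2e^{-ckt^2}.$$
The conditional mean is $\eta(x)+O(\varrho)$ everywhere, and $\eta(x)+O(\varrho^2)$ on $V$.

Thus the probability of disagreeing with the Bayes rule is at most $3e^{-ck}$ off $V$. On $V$ it is at most $3\exp\{-ck|\eta(x)-1/2|^2\}$ whenever $|\eta(x)-1/2|\ge C(k/n)^{2/d}$. Integration using (A.1) gives the regret bound.

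*Instability.* The complement of $V$ contributes $O(e^{-ck})$. Resampling one observation affects $S_n(x)$ with probability at most $2k/n$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,S_n(x)\le4kw_1^2\le C/k$.

For $x\in V$ and $p$ at most a small constant $p_0$, let $r(x,p)$ be the radius of the ball about $x$ with mass $p$. The mass of a ball of radius $r$ has radial derivative at least $cr^{d-1}$, and gradient $O(r^d)$ in its center. Hence $\|\nabla_xr(x,p)\|\le Cr(x,p)$, and
$$\nabla_x\{A(x,r(x,p))\}=\dot\eta(x)+O(p^{1/d}).$$
Let $U_1\le\dots\le U_n$ be uniform order statistics, and put
$$\widetilde\eta_n(x)=\sum_iw_i\,\mathbb E\,A\{x,r(x,U_i\wedge p_0)\}.$$
Then $|\widetilde\eta_n(x)-\mathbb ES_n(x)|\le\mathbb P(U_k>p_0)\le e^{-cn}$. Moreover, $\nabla\widetilde\eta_n\to\dot\eta$ uniformly on $V$, so (A.1) holds for $\widetilde\eta_n$ on $V$ when $n$ is large.

By Chebyshev's inequality, two runs disagree at $x$ with probability at most $\min\{1,\,Ck^{-1}|\widetilde\eta_n(x)-1/2|^{-2}\}$. The integral of this bound over $V$ is $O(k^{-1/2})$. ∎

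### A.III Proof of Lemma 1

The minimizer has $q_v(y)>0$, which gives the first claim.

The vector $\sqrt{q_v}$ is a tensor product of nonnegative unit vectors $e(v_z)$, where the curve $e$ is $(\pi/2)$-Lipschitz. Apply the inequality $1-\prod t_z\le\sum(1-t_z)$ to $t_z=\langle e(v_z),e(v_z')\rangle\in[0,1]$. Together with the Cauchy–Schwarz inequality, this gives
$$\|q_v-q_{v'}\|_1\le2\|\sqrt{q_v}-\sqrt{q_{v'}}\|_2\le\pi\|v-v'\|_2.$$
If $y$ lies in both supports, both roundings equal $y$ with probability
$$\Big[\sum_{y'}\max\Big\{\frac{q_v(y')}{q_v(y)},\frac{q_{v'}(y')}{q_{v'}(y)}\Big\}\Big]^{-1}\ge\frac{\min\{q_v(y),q_{v'}(y)\}}{\sum_{y'}\max\{q_v(y'),q_{v'}(y')\}}.$$
With $\tau=\|q_v-q_{v'}\|_1/2$, the sum over $y$ is at least $(1-\tau)/(1+\tau)\ge1-2\tau$. ∎

### A.IV Two Lemmas for Proving Theorem 1

Let $\psi_1,\dots,\psi_D:\mathcal R\to[0,1]$ have disjoint supports, each of $\bar P$-mass at most $m/n$. Consider $n$ observations with regression function
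$$\eta_\theta=\eta'+\sum_{i=1}^D\theta_i\psi_i.\tag{A.3}$$
For an estimator $T$ of $\theta$, write $\bar T(\theta)=\mathbb E_\theta T$. Let $\varpi(\theta)=(2\sigma)^{-D}e^{-\|\theta\|_1/\sigma}$ and $L=\log(40D)$.

**Lemma A.1.** (Dilation Inequality) *Suppose that $c_0\le\eta_\theta\le1-c_0$ whenever $\|\theta\|_\infty\le3H$, where $c_0>0$. Suppose also that $m\ge L$ and $m\sigma^2\le D$. There is $c_1>0$, depending only on $c_0$, with the following property. For any possibly randomized estimator $T\in[-H,H]^D$, the set $G$ of $\theta\in[-H,H]^D$ at which*
$$\mathbb E_\theta\|T-\theta\|_2^2\le c_1^2\sigma^2D\qquad\text{and}\qquad\mathbb E_\theta\|T-\bar T(\theta)\|_1\le\frac{c_1D}{\sqrt{mL}}$$
*satisfies*
$$\int_G\varpi\le2\exp\Big\{-\frac{D}{4\max(1,m\sigma^2)}\Big\}.$$

The proof uses the correlation of an estimator with the score, as fingerprinting arguments do (Bun et al., 2014). The quantity $D/(m\sigma^2)$ also appears in the mutual information bound of Feldman et al. (2026), which is an average over the prior. We obtain an exponential bound on prior mass by dilating the parameter about the estimate.

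*Proof.* Here $C$ depends only on $c_0$, and we take $c_1\le1$. Let $\mathcal D$ denote the data together with the internal randomness. Let $p_\theta(\mathcal D)$ be the product of the conditional label probabilities, which is the density of $\mathcal D$ with respect to a measure $\nu$ free of $\theta$.

The score $W=\nabla_\theta\log p_\theta$ has coordinates
$$W_i=\sum_{l=1}^n\psi_i(X_l)\frac{\mathbf 1\{Y_l=1\}-\eta_\theta(X_l)}{\eta_\theta(X_l)\{1-\eta_\theta(X_l)\}}.$$
They are centered and uncorrelated, with variances at most $m/c_0^2$. Each summand is bounded by $1/c_0$. Let $N_i$ be the number of observations in the support of $\psi_i$.

For $\theta\in G$, let $A_\theta$ be the event on which
$$\|T-\theta\|_2^2\le10c_1^2\sigma^2D,\qquad\|T-\bar T(\theta)\|_1\le10c_1D/\sqrt{mL},$$
$$|\langle W,\theta-\bar T(\theta)\rangle|\le Cc_1\sigma\sqrt{mD},\qquad\|W\|_\infty\le C\sqrt{mL},\qquad\max_iN_i\le Cm.$$
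For large $C$, each inequality fails with probability at most $1/10$. The first two use Markov's inequality. The third uses Chebyshev's inequality, since $\theta-\bar T(\theta)$ is nonrandom and has norm at most $c_1\sigma\sqrt D$. The last two use Bernstein's inequality, $m\ge L$, and a union bound. Thus $\mathbb P_\theta(A_\theta)\ge1/2$.

Put $\kappa=1/\max(1,m\sigma^2)$ and
$$\theta^+=\theta+\kappa(\theta-T)\in[-3H,3H]^D.$$
On this cube the Hessian of $\log p_\theta$ is diagonal, with $i$th entry at most $N_i/c_0^2$ in absolute value. On $A_\theta$, Taylor's theorem gives
$$\log\frac{p_{\theta^+}}{p_\theta}\ge\kappa\langle W,\theta-\bar T(\theta)\rangle+\kappa\langle W,\bar T(\theta)-T\rangle-Cm\kappa^2\|\theta-T\|_2^2\ge-Cc_1\kappa D.$$
The last step uses $\sigma\sqrt{mD}\le D$, Hölder's inequality, and $\kappa m\sigma^2\le1$. Also, on $A_\theta$,
$$\log\frac{\varpi(\theta^+)}{\varpi(\theta)}\ge-\frac\kappa\sigma\|\theta-T\|_1\ge-\sqrt{10}\,c_1\kappa D.$$
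Choose $c_1$ so that the two losses total at most $\kappa D/4$.

For fixed $\mathcal D$, the map $\theta\mapsto\theta^+$ is a dilation with Jacobian $(1+\kappa)^D$. Therefore
$$\begin{aligned}\frac12\int_G\varpi&\le\iint\mathbf 1\{\theta\in G,\ \mathcal D\in A_\theta\}\,\varpi(\theta)p_\theta(\mathcal D)\,d\theta\,d\nu\\&\le e^{\kappa D/4}\iint\mathbf 1\{\|\theta^+\|_\infty\le3H\}\,\varpi(\theta^+)p_{\theta^+}(\mathcal D)\,d\theta\,d\nu\\&\le e^{\kappa D/4}(1+\kappa)^{-D}.\end{aligned}$$
Since $\log(1+\kappa)\ge\kappa/2$, the lemma follows. ∎

The second lemma turns a classifier into an estimator. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $[-2,2]^d$ and is supported in $(-3,3)^d$.

**Lemma A.2.** (Reduction) *Every $\eta_0\in\mathcal E$ is the center of an open ball $U_0\subset\mathcal E$ on which the following holds, with uniform constants, for all small $h$.*

*Given $\eta^-\in U_0$, one can measurably choose $D\asymp h^{1-d}$ points $z_i\in h\mathbb Z^d\cap\mathcal R$ such that the functions $\psi_i=\psi\{(\cdot-z_i)/h\}$ have disjoint supports. Let $\eta'\in U_0$ satisfy $\|\eta'-\eta^-\|_\infty\le h^2$, and define $\eta_\theta$ by (A.3). Then $c\le\eta_\theta\le1-c$ for $\|\theta\|_\infty\le3h^2$. Moreover, any procedure yields an estimator $T\in[-h^2,h^2]^D$ such that, for $\|\theta\|_\infty\le h^2$,*
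$$\mathbb E_\theta\|T-\theta\|_2^2\le CD\,\mathrm{Regret}_n(\eta_\theta),\qquad\mathbb E_\theta\|T-\bar T(\theta)\|_1\le CD\,\mathrm{CIS}_n(\eta_\theta).$$

*Proof.* After permuting and reflecting coordinates, $\partial_d\eta_0>0$ at some point of the decision boundary of $\eta_0$. Choose a box $Q\times I\subset\mathcal R$ around that point, with $Q\subset\mathbb R^{d-1}$, and a ball $U_0$, so that every $\eta\in U_0$ satisfies:

- $c\le\eta\le1-c$ and $\|\dot\eta\|\le C$ on $\mathcal R$;
- $\partial_d\eta\ge c$ on $Q\times I$;
- for each $u\in Q$, the equation $\eta(u,\cdot)=1/2$ has a root $\beta_\eta(u)$ in the middle third of $I$.

The bounds on $\eta_\theta$ follow from the first property.

Let $u_1,\dots,u_D$ be the points $u\in6h\mathbb Z^{d-1}$ with $u+[-3h,3h]^{d-1}\subset Q$. When $d=1$ there is one such point. Put $r_i=h\lfloor\beta_{\eta^-}(u_i)/h\rfloor$ and $z_i=(u_i,r_i)$. The supports of the $\psi_i$ are disjoint.

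For a small constant $\epsilon\le1$, define
$$B_i=(u_i+[-\epsilon h,\epsilon h]^{d-1})\times[r_i-2h,r_i+2h].$$
On $B_i$ we have $\eta_\theta=\eta'+\theta_i$. For $|s|\le h^2$, the function $\eta'+s-1/2$ is at least $ch-C\epsilon h-2h^2>0$ on the top face of $B_i$. It is likewise negative on the bottom face. Hence
$$V_i(s)=|\{x\in B_i:\eta'(x)+s\ge1/2\}|$$
has derivative at least $ch^{d-1}$ on $[-h^2,h^2]$.

For a classifier $\phi$, let $T_i(\phi)$ be the $s\in[-h^2,h^2]$ for which $V_i(s)$ is closest to $|B_i\cap\{\phi=1\}|$. This map does not depend on $\theta$, and
$$|T_i(\phi)-T_i(\phi')|\le Ch^{1-d}\,|B_i\cap\{\phi\ne\phi'\}|.\tag{A.4}$$
Set $T=T(\widehat\phi_n)$. By Jensen's inequality,
$$\mathbb E_\theta\|T-\bar T(\theta)\|_1\le\mathbb E_\theta\|T(\widehat\phi_{n1})-T(\widehat\phi_{n2})\|_1.$$
Summing (A.4) and using $\bar f\ge c$ gives the bound involving CIS.

The Bayes rule of $\eta_\theta$ is mapped to $\theta$. Let $e_i=|B_i\cap\{\phi\ne\phi^{\rm Bayes}\}|$. Since $|B_i\cap\{|\eta_\theta-1/2|\le t\}|\le Ch^{d-1}t$, we have $|\eta_\theta-1/2|\ge ce_ih^{1-d}$ on at least half of the error set in $B_i$. The excess risk of $\phi$ is thus at least $ch^{1-d}\sum_ie_i^2$. By (A.4), $\|T(\phi)-\theta\|_2^2\le Ch^{2-2d}\sum_ie_i^2$. This gives the bound involving regret. ∎

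### A.V Proof of Theorem 1

Write $\ell=\log n$. Let $\mathcal H_n$ be the set of $h=2^{-j}$ in $[\tfrac12n^{-1/(d+4)},\,n^{-1/(2d+3)}]$. For such $h$ we have $j\asymp\ell$. Define the Borel sets
$$G_{n,h}=\{\eta\in\mathcal E:\ \mathrm{Regret}_n(\eta)\le16h^4\ell^{-7},\ \ \mathrm{CIS}_n(\eta)\le(nh^d)^{-1/2}\ell^{-1}\}.$$
If the conclusion fails at $(\eta,n,k)$, then $\eta\in G_{n,h}$ for the dyadic $h$ with $h\le(k/n)^{1/d}<2h$. It suffices to show that $B=\limsup_n\bigcup_{h\in\mathcal H_n}G_{n,h}$ is shy. We do this in three steps.

*Step 1: the random perturbation.* Let $\zeta_{jz}$ be independent with density $e^{-|t|}/2$, and put $\sigma_j=4^{-j}j^{-3}$. Define
$$\xi=\sum_{j\ge1}\xi_j,\qquad\xi_j=\sigma_j\sum_{z\in2^{-j}\mathbb Z^d\cap\mathcal R}\zeta_{jz}\,\psi\{2^j(\cdot-z)\}.$$
Since $\sum_j2^{jd}e^{-jd}<\infty$, almost surely
$$\max_z|\zeta_{jz}|\le dj\tag{A.5}$$
for all large $j$. The bumps at one level have bounded overlap. Under (A.5), $\xi_j$ and each of its subsums therefore have supremum norm at most $C4^{-j}j^{-2}$ and $C^2$ norm at most $Cj^{-2}$. In particular, the series converges in $C^2(\mathcal R)$ almost surely.

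Fix $\eta_*\in C^2(\mathcal R)$, and put $\eta=\eta_*+\xi$. Take a ball $U_0$ from Lemma A.2. Let $U_1$ and $U_2$ be the concentric balls with two thirds and one third of its radius. Countably many balls of the form $U_2$ cover $\mathcal E$, so it suffices to prove $\mathbb P(\eta\in B\cap U_2)=0$.

Let $E_j$ be the event that (A.5) holds and $\eta-\xi_j\in U_1$. On $\{\eta\in U_2\}$, almost surely $E_j$ occurs for all large $j$.

*Step 2: one sample size and one level.* Let $n$ be large and $h=2^{-j}\in\mathcal H_n$. Condition on $\eta^-=\eta-\xi_j$, which is independent of the level-$j$ coefficients. To bound a probability on $E_j$, we may assume $\eta^-\in U_1$.

Choose $z_1,\dots,z_D$ by Lemma A.2. Condition also on the level-$j$ coefficients at all other grid points, which we may assume satisfy (A.5). Then $\eta=\eta_\theta$ has the form (A.3), with $\eta'\in U_0$ and $\|\eta'-\eta^-\|_\infty\le h^2$. The conditional density of $\theta$ is $\varpi$, with $\sigma=\sigma_j\asymp h^2\ell^{-3}$. On $E_j$ we also have $\|\theta\|_\infty\le h^2$.

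We apply Lemma A.1 with $H=h^2$ and $m=Cnh^d$. Since $d\ge2$, both $m$ and $D$ exceed a fixed positive power of $n$, while $L\asymp\ell$. Furthermore,
$$\frac D{m\sigma^2}\asymp\frac{\ell^6}{nh^{2d+3}}\ge\ell^6.$$
Thus the hypotheses of that lemma hold.

If $\eta_\theta\in G_{n,h}$ and $\|\theta\|_\infty\le h^2$, Lemma A.2 gives
$$\mathbb E_\theta\|T-\theta\|_2^2\le\frac{C\sigma^2D}{\ell},\qquad\mathbb E_\theta\|T-\bar T(\theta)\|_1\le\frac{C}{\sqrt\ell}\cdot\frac D{\sqrt{mL}}.$$
For large $n$, this puts $\theta$ in the set $G$ of Lemma A.1. All constants are uniform in the conditioning variables, so
$$\mathbb P(\{\eta\in G_{n,h}\}\cap E_j)\le2e^{-c\ell^6}.$$

*Step 3: all sample sizes.* The set $\mathcal H_n$ has $O(\ell)$ elements, so these bounds are summable over $n$ and $h$. The Borel–Cantelli lemma and Step 1 give $\mathbb P(\eta\in B\cap U_2)=0$. ∎

### A.VI Proof of Theorem 2

Here $\ell=\log N$. All constants, and the meaning of "large $N$", are uniform on a neighborhood of $(\bar f,\eta)$.

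*Step 1: the scores.* Let $g=(2\eta-1)\bar f$ on $\mathcal R$, and $g=0$ elsewhere. Then $\bar g(z)=\mathbb E\widehat g(z)$ is the average of $g$ over the window $z+[-2h,2h]^d$. Define $\bar v$ from $\bar g$ in the way that $v$ is defined from $\widehat g$.

Choose $\delta>0$ so that $|g|\ge c$ at all points of $\mathcal R$ within $2\delta$ of $\partial\mathcal R$. Let $z$ be a corner of a cell containing $x\in\mathcal R$. For large $N$ there are two cases.

- If $x$ is within $\delta$ of $\partial\mathcal R$, a fixed fraction of the window lies in $\mathcal R$, and $g$ has constant sign there. So $\bar g(z)$ has the sign of $g(x)$, and $|\bar g(z)|\ge c$.
- Otherwise the window lies in $\mathcal R$. By its symmetry, $|\bar g(z)-g(z)|\le Ch^2$.

By (A.1) and the Lipschitz continuity of $g$ on $\mathcal R$, at most $C\ell h^{1-d}$ grid points have $|\bar g(z)|\le2h^2\Lambda$.

Let $A=\{\max_z|\widehat g(z)-\bar g(z)|\le h^2\}$. Since $Nh^{d+4}\ge\ell^6$, Bernstein's inequality gives $\mathbb P(A^c)\le Ch^{-d}e^{-c\ell^6}$. On $A$, we have $v_z=\bar v_z$ whenever $|\bar g(z)|>2h^2\Lambda$. Since $\mathrm{Var}\,\widehat g(z)\le C/(Nh^d)$,
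$$\mathbb E\|v-\bar v\|_2^2\le\frac{C\ell h^{1-d}}{Nh^{d+4}}+C\Lambda^2h^{-d}\,\mathbb P(A^c)\le C\ell^{-5}.\tag{A.6}$$

*Step 2: regret.* On $A$, we have $\|y-\bar v\|_\infty\le2$ for every seed.

If $|g(x)|\le h\ell/2$, no corner value of $\bar v$ on the cell of $x$ is truncated. Then $h^2y_z=g(z)+O(h^2)$ at those corners, and the interpolant of $h^2y$ at $x$ is $g(x)+O(h^2)$. If $|g(x)|>h\ell/2$, every corner value of $\bar v$ has the sign of $g(x)$ and modulus greater than 2, so the vote at $x$ is correct.

A block therefore disagrees with the Bayes rule only where $|g|\le Ch^2$. By (A.1) and the bound on $\mathbb P(A^c)$, its regret is $O(h^4)$. By Markov's inequality at each $x$, the regret of the majority vote is at most twice as large. Since $N\ge n/(2M)$, part (i) holds for every table.

*Step 3: a random table along one family.* Draw all seeds independently, with the distribution in Lemma 1.

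For $t\in\mathbb R^{2d}$, put $\eta_t=\eta+\sum_rt_r\chi_r$. Let $P_t$ be the distribution given by $(\bar f,\eta_t)$. Cover the set of admissible pairs $(\bar f,\eta)$ by countably many bounded relatively open sets $U$, each with a cube $\mathcal T=[-\rho,\rho]^{2d}$, $\rho>0$. Choose them so that $\eta_t\in\mathcal E$, $\bar f\ge c$ and (A.6) hold uniformly for $(\bar f,\eta)\in U$ and $t\in\mathcal T$.

Fix $U$ and a pair in it. Let $u_N(P)$ be the probability that two independent blocks from $P$ produce different vectors $y$, for the given table. Put
$$\mu_r(t)=\mathbb E_{P_t}\widehat\mu_r=\mu_r(0)+2t_r\int\chi_r^2\bar f,\qquad\bar J(t)=(\lfloor N^{1/3}\mu_r(t)\rfloor)_{r\le 2d}.$$
The slopes $2\int\chi_r^2\bar f$ lie between positive constants. With $\omega_t=\omega(N,\bar J(t))$, we have $u_N(P_t)\le2e_1(t)+2e_2(t)$, where
$$e_1(t)=\mathbb P_{P_t}\{J\ne\bar J(t)\},\qquad e_2(t)=\mathbb P_{P_t}\{\mathrm{rd}_{\omega_t}(v)\ne\mathrm{rd}_{\omega_t}(\bar v)\}.$$
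These probabilities are over the block only, and $\bar v$ is computed under $P_t$.

Let $\delta_r(t)$ be the distance from $\mu_r(t)$ to $N^{-1/3}\mathbb Z$. Chebyshev's inequality gives $e_1(t)\le\sum_r\min\{1,N^{-1}\delta_r(t)^{-2}\}$. Each of the $O(N^{1/3})$ relevant lattice points contributes $O(N^{-1/2})$ to the integral. Hence
$$\int_{\mathcal T}e_1\le CN^{-1/6}.$$

By Lemma 1 and (A.6), the expectation of $\int_{\mathcal T}e_2$ over the table is at most $C\ell^{-5/2}$. Split this integral according to the value of $\bar J(t)$. The pieces use different seeds, so they are independent. Each lies between zero and the volume of its cell. These volumes are at most $CN^{-2d/3}$ and sum to $|\mathcal T|$. Hoeffding's inequality now shows that, for large $N$,
$$\int_{\mathcal T}u_N(P_t)\,dt\le\ell^{-2}\tag{A.7}$$
except on a set of tables of probability at most $\exp(-cN^{2d/3}\ell^{-4})$.

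*Step 4: one table for all families.* A bounded subset of $C^2(\mathcal R)$ can be covered by $\exp(C\epsilon^{-d/2})$ balls of radius $\epsilon$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\epsilon=c/N$. We obtain a net of at most $\exp(CN^{d/2})$ pairs in $U$ such that every pair in $U$ has a net point whose family $P_t'$ satisfies
$$\sup_{t\in\mathcal T}\mathrm{TV}(P_t,P_t')\le\frac1{16N}.$$
Two blocks contain $2N$ observations. Thus $|u_N(P_t)-u_N(P_t')|\le1/8$ for every table.

Since $2d/3>d/2$, the probability that (A.7) fails at some net point is summable over $N$. Consequently there is a table such that, for each of the countably many $U$, (A.7) holds on the whole net for all large $N$. Fix this table.

By Markov's inequality at the net point, every pair in $U$ satisfies
$$|\{t\in\mathcal T:u_N(P_t)>1/4\}|\le8(\log N)^{-2}$$
for large $N$. This is summable over powers of two. Hence, for Lebesgue almost every $t\in\mathcal T$, we have $u_N(P_t)\le1/4$ for all large $N$.

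Now fix $\bar f$. Let $B$ be the Borel set of $\eta\in\mathcal E$ for which $u_N>1/4$ infinitely often. For any $\eta_*\in C^2(\mathcal R)$, the set $\{t:\eta_*+\sum_rt_r\chi_r\in B\}$ is null in a neighborhood of each of its points, and so is null. Taking $\xi=\sum_rt_r\chi_r$ with $t$ standard Gaussian shows that $B$ is shy.

*Step 5: the vote.* Let $\eta\in\mathcal E\setminus B$ and let $N$ be large. The output $y$ of one block satisfies
$$\max_{y_0}\mathbb P(y=y_0)\ge\sum_{y_0}\mathbb P(y=y_0)^2=1-u_N\ge3/4.$$
Let $\phi_n$ be the classifier given by the maximizing vector. By Hoeffding's inequality, more than half of the blocks return this vector with probability at least $1-e^{-M/8}$. On that event the majority vote equals $\phi_n$ everywhere. ∎

### A.VII Proof of Theorem 3

The set in question is the union over integers $K$ of the relatively closed sets
$$F_K=\{\eta\in\mathcal E:\mathrm{Regret}_n(\eta)\le Kn^{-a}\text{ and }\mathrm{CIS}_n(\eta)\le Kn^{-b}\text{ for all }n\}.$$
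Suppose that some $F_K$ contains a ball about $\eta_0$. Choose $0<a'<\min(a,4/d)$ with $b>1/2-a'd/8$, and put $h=n^{-a'/4}$ and $m=Cnh^d$.

Apply Lemma A.2 with $\eta^-=\eta'=\eta_0$. The bumps have disjoint supports and $C^2$ norms $O(h^{-2})$. Hence, with $H=\epsilon_0h^2$ for a small constant $\epsilon_0$, we have $\eta_\theta\in F_K$ for all $\theta\in[-H,H]^D$. Uniformly on this cube,
$$\|\bar T(\theta)-\theta\|_2\le C\sqrt D\,n^{-a/2}=o(H\sqrt D),\qquad\mathbb E_\theta\|T-\bar T(\theta)\|_1\le CDn^{-b}.$$

The score satisfies $\|W\|_\infty\le C\sqrt{m\log n}$ except with probability $n^{-2}$, and $\|W\|_\infty\le Cn$ always. Differentiating under the expectation gives
$$\operatorname{div}\bar T(\theta)=\mathbb E_\theta\langle W,T-\bar T(\theta)\rangle\le CD\sqrt{m\log n}\,n^{-b}+CD/n=o(D).$$

Let $\varpi_0(\theta)=\prod_iH^{-1}\cos^2\{\pi\theta_i/(2H)\}$ on the cube. This density vanishes on the boundary, and
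$$\int\|\nabla\varpi_0\|_2\le\Big(\int\frac{\|\nabla\varpi_0\|_2^2}{\varpi_0}\Big)^{1/2}=\frac{\pi\sqrt D}H.$$
Integration by parts yields
$$D-o(D)\le\int\operatorname{div}\{\theta-\bar T(\theta)\}\,\varpi_0=\int\langle\bar T(\theta)-\theta,\nabla\varpi_0\rangle=o(D),$$
which is a contradiction. Each $F_K$ is therefore nowhere dense. ∎

### A.VIII Proof of Corollary 1

Part (i) is Proposition 1 with $k=\lfloor n^{1-ad/4}\rfloor$.

For (ii), first let $a_c<a\le a_0$ and $b>b^*(a)$. Choose $a'\in(a_c,a)$ with $b>b^*(a')$. Theorem 1 with $k=n^{1-a'd/4}$ shows that the set is shy, and Theorem 3 shows that it is meager.

If $a>a_0$, then by (A.2) a procedure that attains $(a,b)$ at $\eta$ also attains $(a,a/2)$ there. We have $a/2>2/(d+4)>b^*(a)$. Apply Theorem 1 with $k=n^{4/(d+4)}$, and Theorem 3.

Part (iii) follows from Theorem 2 with $M=\lceil n^\epsilon\rceil$ and $0<\epsilon<1-a/a_c$, together with Theorem 3. ∎
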